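\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\title{Sharp gate bounds for Nielsen's complexity geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen's geometric complexity of an $n$-qubit unitary is the length of the shortest path that reaches it using two-qubit interactions. This paper shows that any path of length $T\ge1$, however irregular, can be replaced to accuracy $\eps$ by a circuit of $O\big(n^5T\exp\sqrt{\ln(9n)\ln(T/\eps^2)}\big)$ gates, improving on bounds quadratic in $T$. The proof treats the path as a deep network with unitary layers, and applies Maurey sparsification to its deviation from a reference network. A matching construction then determines the diameter of the geometry, previously confined between $2^n/\poly(n)$ and $O(4^n)$: it equals
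\[
2^{\,2n-(1+o(1))\sqrt{n\log_2n}}.
\]
In particular, a typical unitary has geometric complexity smaller than its gate complexity by a factor superpolynomial in $n$.
\end{abstract}

\section{Overview}

A quantum computation can be priced by counting its gates, or by measuring how long and how strongly its qubits interact. The second price is a distance on the unitary group, and \citet{nielsen} proposed using the geometry of this distance to study the first. A circuit is a path, so length is at most a constant times gate count. How much smaller can it be?

The difficulty is that a short path can change direction as often as it likes. \citet{ndgd} showed that a path of length $T$ can nonetheless be imitated with $\poly(n)T^3$ gates, and the exponent was later lowered to $2$ \citep{poulin,brown24}. A quadratic loss is harmless for defining polynomial time, but it leaves the size of the space undetermined. Typical unitaries need about $4^n$ gates, which only places the diameter between $2^n/\poly(n)$ and $O(4^n)$. It also leaves open whether gate count and length are proportional at long distances, the kind of linear equivalence between notions of complexity advocated by \citet{bfls}.

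A way forward comes from learning theory. To cover a class of deep networks, \citet{bft} compare each layer with a \emph{reference matrix}, replace the difference by a few atoms using Maurey's sampling argument, and carry the error to the output through the spectral norms of the later layers. The number of atoms scales with the square of an $l_1$-type distance to the reference, and the width enters through a logarithm. A quantum evolution suits this method well. Its layers have spectral norm one, the logarithm of its width is $n$, and an atom is a small circuit. The remaining task is to build a cheap reference network very close to a given path.

\subsection{Contributions}

There are two main results, and each shows that the other is sharp.
\begin{itemize}
\item Theorem~\ref{thm:gates} converts paths to circuits. The number of gates \textbf{(a)} is almost linear in the length; \textbf{(b)} is subpolynomial in $1/\eps$; \textbf{(c)} does not depend on the smoothness of the path; \textbf{(d)} involves no oracles or ancillas.
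\item Theorem~\ref{thm:diam} finds the diameter, including the constant in the second-order term of the exponent. Section~\ref{sec:cases} draws the consequences: \textbf{(a)} gate count and length are not equivalent up to $\poly(n)$ factors; \textbf{(b)} the diameter is determined for Nielsen's Riemannian metric at every value of the penalty; \textbf{(c)} a path of length one can require superpolynomially many gates at $n$ bits of precision.
\end{itemize}

The statements use the following notation. Throughout, $n\ge2$ and $\log$ is to base $2$. A \emph{Pauli string} is an element $P$ of $\{I,X,Y,Z\}^{\otimes n}$, and its \emph{weight} is its number of non-identity factors. A matrix $A=\sum_Pa_PP$ is \emph{$w$-local} if it involves only strings of weight at most $w$. Write $\|A\|_\sigma$ for the spectral norm, and
\[
|A|_1:=\sum_P|a_P|,\qquad \|A\|_2:=\Big(\sum_P|a_P|^2\Big)^{1/2}=\big(2^{-n}\tr A^\dagger A\big)^{1/2}.
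\]
Then $\|A\|_2\le\|A\|_\sigma\le|A|_1\le2^n\|A\|_2$ and $|AB|_1\le|A|_1|B|_1$.

An integrable family $H(t)$ of Hermitian matrices \emph{generates} the endpoint of the solution to $U'(t)=iH(t)U(t)$ started at $I$. The \emph{cost} of $U\in\mathrm U(2^n)$ is
\begin{equation}
\cC(U):=\inf\Big\{\int|H(t)|_1\,dt\ :\ H\text{ generates }U,\text{ and each }H(t)\text{ is $2$-local}\Big\}.
\end{equation}
Cost is subadditive under products and unchanged by inversion. Using $\|H(t)\|_2$ in its place, which gives the usual sub-Riemannian distance, changes it by a factor of at most $3n$. A \emph{gate} is any unitary on at most two qubits, and has cost $O(1)$. Let $G_\eps(U)$ be the least number of gates in a circuit $V$ with $\|U-V\|_\sigma\le\eps$.

\begin{theorem}\label{thm:gates}
Let $T\ge1$, $\eps\in(0,1]$, and a unitary $U$ with $\cC(U)\le T$ be given. For any integers $b\ge6$ and $p\ge1$ with $b^{p(p-1)}\ge9^p\,T/\eps^2$,
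\[
G_\eps(U)=O\big(n\,T\,b^{p+1}e^{3n/b}\big).
\]
In particular, $G_\eps(U)=O\big(n^5\,T\exp\sqrt{\ln(9n)\ln(T/\eps^2)}\big)$. The implied constants are absolute.
\end{theorem}

The overhead beyond $T$ is not an artifact of the proof. Its natural scale is
\[
\Delta_n:=2^{\sqrt{n\log n}}.
\]
Factors of the form $\poly(n)$ or $2^{O(\sqrt n)}$ are $\Delta_n^{o(1)}$.

\begin{theorem}\label{thm:diam}
As $n\to\infty$,
\[
\sup_{U\in\mathrm U(2^n)}\cC(U)=\frac{4^n}{\Delta_n^{1+o(1)}}.
\]
Moreover, with probability $1-\exp(-\Omega(4^n))$ over a Haar random $U$, every unitary $U'$ with $\|U-U'\|_2\le1/4$ has both $\cC(U')=4^n/\Delta_n^{1+o(1)}$ and $G_{1/4}(U')\ge4^n/n^2$.
\end{theorem}

Section~\ref{sec:theory} outlines both arguments and discusses earlier work, and Section~\ref{sec:open} lists some questions that remain. Complete proofs are in the appendix.

\section{Case studies via the gate bound}\label{sec:cases}

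One choice of parameters in Theorem~\ref{thm:gates} serves for all the applications. Take $b=\lceil\sqrt n\rceil$, and let $p$ be the least positive integer with $b^{p(p-1)}\ge9^p4^{n+2}$. Then $p=(2+o(1))\sqrt{n/\log n}$, so $b^{p+1}=\Delta_n^{1+o(1)}$, while $e^{3n/b}\le e^{3\sqrt n}$. Hence, uniformly in $T\ge1$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:special}
\cC(U)\le T\ \text{ and }\ T/\eps^2\le4^{n+2}\qquad\Longrightarrow\qquad G_\eps(U)\le T\,\Delta_n^{1+o(1)}.
\end{equation}
Call $U$ \emph{typical} if it lies in the event described in Theorem~\ref{thm:diam}.

\paragraph{Gates versus length.}
Combining \eqref{eq:special} with Theorem~\ref{thm:diam} gives the exchange rate between the two prices.

\begin{corollary}
Every typical $U$ has $G_{1/4}(U)/\cC(U)=\Delta_n^{1+o(1)}$.
\end{corollary}

So there is no inequality $G_{1/4}(U)\le\poly(n)(1+\cC(U))$, even though the path must arrive exactly and the circuit is allowed a constant error.

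\paragraph{Penalty metrics.}
The Riemannian metric of \citet{ndgd} permits strings of higher weight at a penalty $q\ge1$. The speed of $H=\sum_Ph_PP$ is then
\[
\Big(\sum_{P\text{ of weight}\le2}h_P^2+q^2\sum_{P\text{ of weight}>2}h_P^2\Big)^{1/2}.
\]
Let $\cC_q(U)$ denote the resulting distance from $I$ to $U$.

\begin{corollary}
For every $q\ge1$, all unitaries satisfy $\cC_q(U)\le\min\{\pi q,\ 4^n/\Delta_n^{1-o(1)}\}$, and typical unitaries satisfy $\cC_q(U)\ge\min\{q/4,\ 4^n/\Delta_n^{1+o(1)}\}$.
\end{corollary}
\begin{proof}
Clearly $\cC_q\le\cC$, and writing $U=e^{iH}$ with $\|H\|_\sigma\le\pi$ gives $\cC_q(U)\le\pi q$. Now take a path to $U$ of length $\ell\le q/4$, and delete its terms of weight above two. The new endpoint $U'$ has $\cC(U')\le3n\ell$, and $\|U-U'\|_2\le\ell/q\le1/4$ by Duhamel's formula. Apply Theorem~\ref{thm:diam}.
\end{proof}

The diameter thus grows in proportion to the penalty until it saturates, and it saturates before the customary value $q=4^n$.

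\paragraph{Short paths at high precision.}
The same scale $\Delta_n$ appears at the other end of the geometry.

\begin{theorem}\label{thm:prec}
As $n\to\infty$, $\ \max\{G_{2^{-n}}(U):\cC(U)\le1\}=\Delta_n^{1+o(1)}$.
\end{theorem}

Simulation with $\poly(n,\log(1/\eps))$ gates is therefore impossible for general time-dependent $2$-local Hamiltonians, even at unit strength and for unit time.

\section{Analysis of gate bound}\label{sec:theory}

This section states the lemmas behind Theorem~\ref{thm:gates}, describes the matching construction, and then turns to the literature. A \emph{rotation} means a matrix $e^{i\theta P}$ with $\theta$ real and $P$ a Pauli string. Every rotation is a product of at most $4n$ gates, so it is enough to count rotations.

\subsection{Gate count upper bounds}

There are three steps. \textbf{(I)} A network of unitary layers is sparsified against an arbitrary reference network. \textbf{(II)} An induction over time scales supplies an accurate reference for any path of constant length. \textbf{(III)} A long path is cut into such pieces, and the two costs are balanced.

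Step \textbf{(I)} is the counterpart of the matrix covering and layer induction of \citet{bft}.

\begin{lemma}\label{lem:maurey}
Let unitary reference matrices $M_1,\dots,M_L$ and Hermitian matrices $R_1,\dots,R_L$ be given, and set $\beta:=\sum_j|R_j|_1$. For any $\eps\in(0,1]$, the product $e^{iR_L}M_L\cdots e^{iR_1}M_1$ is within spectral distance $\eps$ of a product obtained by inserting at most $\lceil256\,n\beta^2/\eps^2\rceil$ rotations into $M_L\cdots M_1$.
\end{lemma}

For nonlinear networks, the errors of the layers are added by the triangle inequality, which would put $(\sum_j|R_j|_1^{2/3})^3$ in place of $\beta^2$. Here the layers are linear, so the errors form a martingale, as in \citet{chkt}, and the depth drops out.

Step \textbf{(II)} is the following.

\begin{lemma}\label{lem:ref}
Let $U$ be generated on $[0,1/8]$ by a piecewise constant $2$-local $H$ with $|H(t)|_1\le1$. For any integers $b\ge6$ and $p\ge1$, there is a product $M$ of at most $2b^{p+1}e^{3n/b}$ rotations such that
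\[
U=e^{iR}M,\qquad R=R^\dagger,\qquad|R|_1\le3^p\,b^{-p(p-1)/2}.
\]
\end{lemma}

The idea is that a discrepancy of order $\ell$ in $H$ is made of nested commutators, and so is $(\ell+1)$-local. Cancelling it takes at most $b^{\ell+1}e^{3n/b}$ rotations. Low orders are cheap and can be corrected often, while high orders are expensive and must be corrected rarely. The construction corrects order $\ell$ exactly $b^{p-\ell}$ times, with the circuit from each scale serving as the reference for the next. The errors gain factors of roughly $b^{-1},b^{-2},\dots,b^{-(p-1)}$ in turn.

For step \textbf{(III)}, cut a path of length $T$ into $O(T)$ layers, each with residual $|R_j|_1\le\eta$. Discarding the residuals would require $\eta\lesssim\eps/T$. Sparsifying them requires only $\eta\lesssim\eps/\sqrt T$, at the price of $O(nT)$ further rotations. This square root is what makes the result sharp: without it, the lower bound on the diameter would be $4^n/\Delta_n^{\sqrt2+o(1)}$.

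\subsection{A matching construction}

To beat gate counting, a path must set many independent parameters per unit length. It can do so when the parameters are tiny.

Fix $\gamma\in(0,1/4)$. For this construction, set
\begin{equation}\label{eq:params}
b:=\lceil\sqrt n\rceil,\qquad p:=\Big\lfloor\sqrt{2(1-2\gamma)n/\log b}\Big\rfloor,\qquad K:=b^p,\qquad t_*:=2^{-\gamma n}b^{-p(p+1)/2}.
\end{equation}
Then $K=\Delta_n^{\sqrt{1-2\gamma}+o(1)}$ and $t_*=2^{-(1-\gamma)n+o(n)}$. For large $n$, it follows that
\begin{equation}\label{eq:range}
pb<n,\qquad K\le2^{\gamma n},\qquad K2^{-n}\le t_*\le1/K.
\end{equation}
Choose a \emph{pivot} qubit and $p$ disjoint groups of $b$ other qubits. Let $\cS\subset\mathbb F_2^n$ consist of the indicator vectors of the $K$ sets formed by the pivot and one qubit from each group. For $v\in\mathbb F_2^n$, write $Z^v:=\bigotimes_aZ^{v_a}$.

\begin{lemma}\label{lem:batch}
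Let $n$ be sufficiently large in terms of $\gamma$. Given reals $(\theta_v)_{v\in\cS}$ with $|\theta_v|\le t\le t_*$, there is a unitary $V$ with
\[
\cC(V)\le2^{O_\gamma(p)}=\Delta_n^{o(1)}\qquad\text{and}\qquad\Big\|V-\exp\Big(i\sum_{v\in\cS}\theta_vZ^v\Big)\Big\|_\sigma\le t^2.
\]
\end{lemma}

A Hermitian matrix of spectral norm one has $4^n$ Pauli coefficients, whose root mean square is at most $2^{-n}$. On average, then, they are small enough for Lemma~\ref{lem:batch}. But the saving would be lost if each string had to be visited many times. The next lemma shows that a single visit to each, in a suitable order, is already accurate.

Give each Pauli string a \emph{label} in $\{0,1\}^{n+1}$. The first $n$ bits mark the positions holding $X$ or $Y$, and the last bit is the parity of the number of $Y$'s. Strings with the same label commute. For a binary word $y$, let $H_y$ be the part of $H$ on strings whose label begins with $y$. Define the \emph{sweep}
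\[
\Pi(H):=\prod_{y\in\{0,1\}^{n+1}}e^{iH_y},
\]
with the factors in lexicographic order.

\begin{lemma}\label{lem:sweep}
If $H$ is Hermitian and $\|H\|_\sigma\le h\le1/(4n+5)$, then $\|\Pi(H)-e^{iH}\|_\sigma\le(4n+5)h^2$.
\end{lemma}

Thus $O(n^2)$ sweeps, each of cost about $4^n/K$, come doubly exponentially close to any unitary. The last bit of distance is covered exactly by the following estimate, a version of the pulse identities of \citet{cbc}.

\begin{lemma}\label{lem:single}
If $P$ has weight at most $w+1$, where $w\ge1$, and $|\theta|\le t$, then $\cC(e^{i\theta P})\le7^wt^{1/w}$.
\end{lemma}

\subsection{Related work}

The geometric approach is due to \citet{nielsen}. \citet{ndgd} converted distance $T$ into $O(n^6T^3)$ gates at constant accuracy. \citet{poulin} observed that first-order splitting gives $\poly(n)T^2/\eps$ gates without any smoothness, and \citet{brown24} proved polynomial equivalences for a wide family of metrics. Exponential lower bounds on diameters also follow from volume comparison \citep{brown23}. The upper bound $O(4^n)$ comes from circuit synthesis \citep{sbm}. These are the best earlier bounds we know of. The conjectures of \citet{bfls} also concern penalties that grow gradually with the weight, which are not addressed here.

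High-order product formulas are almost linear in time when derivatives of the Hamiltonian are bounded \citep{wiebe}. Dyson series methods have polylogarithmic dependence on $1/\eps$, given oracles for the Hamiltonian \citep{berry}. This is consistent with Theorem~\ref{thm:prec}, since the oracles need not have small circuits.

Several ingredients are borrowed. The plan of step \textbf{(I)} is that of \citet{bft}, and rests on Maurey's argument \citep{pisier}. In quantum simulation, sampling rotations in proportion to their coefficients is the qDRIFT method \citep{campbell,berry}. Its martingale analysis is due to \citet{chkt}, and Lemma~\ref{lem:maurey} adapts that analysis to include reference layers. Sampling in an interaction picture appears in \citet{rajput}, and random corrections to a product formula in \citet{cho}. Matching a Lie series order by order and producing small motions by commutators are both standard in control theory. Lemma~\ref{lem:batch} uses the formulas of \citet{suzuki}. What this paper adds is the multiscale schedule in Lemmas~\ref{lem:ref} and~\ref{lem:batch}, the sweep estimate, and the matching bounds they produce.

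\section{Further observations and open problems}\label{sec:open}

\paragraph{Nearest-neighbor interactions.}
The factor $\log n$ in $\Delta_n$ reflects the many ways a commutator can enlarge its support. On a line there are only a constant number. Is the second-order term in the exponent then of order $\sqrt n$?

\paragraph{Explicit unitaries.}
The gate lower bounds here come from counting. Is there an explicit path of length one whose endpoint needs superpolynomially many gates at accuracy $2^{-n}$?

\paragraph{Graded penalties.}
If strings of weight $w$ carry a penalty $x^w$, then rotations of moderate weight can be applied directly. What is the diameter as a function of $x$?

\paragraph{Polynomial factors.}
No effort was made to reduce the factor $n^5$ in Theorem~\ref{thm:gates}, and first-order splitting remains better for short paths at low accuracy. What is the right bound when $T$ and $1/\eps$ are small powers of $n$?

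\begin{thebibliography}{99}
\bibitem[Aaronson and Gottesman(2004)]{ag} S.~Aaronson and D.~Gottesman. Improved simulation of stabilizer circuits. \emph{Physical Review A}, 70, 2004.
\bibitem[Bartlett et~al.(2017)]{bft} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NIPS}, 2017. arXiv:1706.08498.
\bibitem[Berry et~al.(2020)]{berry} D.~W. Berry, A.~M. Childs, Y.~Su, X.~Wang, and N.~Wiebe. Time-dependent Hamiltonian simulation with $L^1$-norm scaling. \emph{Quantum}, 4, 2020.
\bibitem[Brown(2023)]{brown23} A.~R. Brown. A quantum complexity lower bound from differential geometry. \emph{Nature Physics}, 19, 2023.
\bibitem[Brown(2024)]{brown24} A.~R. Brown. Polynomial equivalence of complexity geometries. \emph{Quantum}, 8, 2024.
\bibitem[Brown et~al.(2023)]{bfls} A.~R. Brown, M.~H. Freedman, H.~W. Lin, and L.~Susskind. Universality in long-distance geometry and quantum complexity. \emph{Nature}, 622, 2023.
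\bibitem[Campbell(2019)]{campbell} E.~Campbell. Random compiler for fast Hamiltonian simulation. \emph{Physical Review Letters}, 123, 2019.
\bibitem[Chen et~al.(2021)]{chkt} C.-F. Chen, H.-Y. Huang, R.~Kueng, and J.~A. Tropp. Concentration for random product formulas. \emph{PRX Quantum}, 2, 2021.
\bibitem[Cho et~al.(2024)]{cho} C.-H. Cho, D.~W. Berry, and M.-H. Hsieh. Doubling the order of approximation via the randomized product formula. \emph{Physical Review A}, 109, 2024.
\bibitem[Clinton et~al.(2021)]{cbc} L.~Clinton, J.~Bausch, and T.~Cubitt. Hamiltonian simulation algorithms for near-term quantum hardware. \emph{Nature Communications}, 12, 2021.
\bibitem[Meckes and Meckes(2013)]{meckes} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electronic Communications in Probability}, 18, 2013.
\bibitem[Nielsen(2006)]{nielsen} M.~A. Nielsen. A geometric approach to quantum circuit lower bounds. \emph{Quantum Information and Computation}, 6, 2006.
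\bibitem[Nielsen et~al.(2006)]{ndgd} M.~A. Nielsen, M.~R. Dowling, M.~Gu, and A.~C. Doherty. Quantum computation as geometry. \emph{Science}, 311, 2006.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Poulin et~al.(2011)]{poulin} D.~Poulin, A.~Qarry, R.~Somma, and F.~Verstraete. Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space. \emph{Physical Review Letters}, 106, 2011.
\bibitem[Rajput et~al.(2022)]{rajput} A.~Rajput, A.~Roggero, and N.~Wiebe. Hybridized methods for quantum simulation in the interaction picture. \emph{Quantum}, 6, 2022.
\bibitem[Shende et~al.(2006)]{sbm} V.~V. Shende, S.~S. Bullock, and I.~L. Markov. Synthesis of quantum-logic circuits. \emph{IEEE Transactions on Computer-Aided Design}, 25, 2006.
\bibitem[Suzuki(1991)]{suzuki} M.~Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. \emph{Journal of Mathematical Physics}, 32, 1991.
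\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem[Wiebe et~al.(2010)]{wiebe} N.~Wiebe, D.~Berry, P.~H{\o}yer, and B.~C. Sanders. Higher order decompositions of ordered operator exponentials. \emph{Journal of Physics A}, 43, 2010.
\end{thebibliography}

\appendix
\section{Proofs}

The telescoping identity
\begin{equation}\label{eq:tele}
A_k\cdots A_1-B_k\cdots B_1=\sum_{j=1}^kA_k\cdots A_{j+1}(A_j-B_j)B_{j-1}\cdots B_1
\end{equation}
is used throughout. In particular, spectral errors add along a product of contractions.

\subsection{Proof of sparsification (Lemma~\ref{lem:maurey})}

The proof uses the matrix Azuma inequality \citep[Theorem 7.1, applied to the Hermitian dilation]{tropp}. If $F_0,\dots,F_k$ is a martingale of $N\times N$ matrices whose increments have spectral norm at most $c$, then
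\[
\Pr\big[\|F_k-F_0\|_\sigma\ge s\big]\le2N\exp\big(-s^2/(8kc^2)\big).
\]

Assume $\beta>0$. Put $M:=M_L\cdots M_1$ and $W_j:=M_L\cdots M_{j+1}$. Moving the reference layers to the right writes the given product as $AM$, where
\[
A=e^{iW_LR_LW_L^\dagger}\cdots e^{iW_1R_1W_1^\dagger}.
\]
Thus $A$ is generated on $[0,\beta]$ by a Hamiltonian $B(t)$ that equals $W_jR_jW_j^\dagger/|R_j|_1$ for time $|R_j|_1$, for $j=1,\dots,L$ in turn. During the $j$th stretch, $B(t)$ is a convex combination of the \emph{atoms} $\pm W_jPW_j^\dagger$, each of spectral norm one.

Let $k:=\lceil256n\beta^2/\eps^2\rceil$, and divide $[0,\beta]$ into slots $J_1,\dots,J_k$ of length $\tau:=\beta/k$. Let $A_\ell$ be the evolution over $J_\ell$. Independently for each $\ell$, draw a uniform time in $J_\ell$, and then draw an atom $Q_\ell$ from the convex combination at that time. Set $\widehat A_\ell:=e^{i\tau Q_\ell}$. The layer index of $Q_\ell$ is nondecreasing in $\ell$. Moving the reference layers back therefore shows that $\widehat A_k\cdots\widehat A_1M$ is $M_L\cdots M_1$ with $k$ rotations inserted.

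An evolution for time $\tau$ under a Hamiltonian of spectral norm at most one is within $\tau^2/2$ of its first-order expansion. Since $\tau\E Q_\ell=\int_{J_\ell}B$, it follows that $\|\E\widehat A_\ell-A_\ell\|_\sigma\le\tau^2$. Define the martingale
\[
F_\ell:=(\E\widehat A_k)\cdots(\E\widehat A_{\ell+1})\,\widehat A_\ell\cdots\widehat A_1.
\]
All the factors are contractions, so \eqref{eq:tele} gives $\|F_0-A\|_\sigma\le k\tau^2=\beta^2/k\le\eps/2$. The increments have norm at most $\|\widehat A_\ell-\E\widehat A_\ell\|_\sigma\le2\tau$, and hence
\[
\Pr\big[\|F_k-F_0\|_\sigma\ge\eps/2\big]\le2^{n+1}\exp\Big(-\frac{\eps^2k}{128\beta^2}\Big)\le2^{n+1}e^{-2n}<1.
\]
Some outcome therefore has $\|F_kM-AM\|_\sigma\le\eps$. \qed

\subsection{Proof of the reference bound (Lemma~\ref{lem:ref})}

\paragraph{Graded series.}
Orders in $H$ are tracked with a formal variable $z$. For a matrix power series $A=\sum_jz^jA_j$ and $\rho>0$, define $[A]_\rho:=\sum_j\rho^j|A_j|_1$. This norm is submultiplicative, and
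\begin{equation}\label{eq:shrink}
A=O(z^j)\quad\Longrightarrow\quad[A]_{\rho/b}\le b^{-j}[A]_\rho.
\end{equation}
Let $\mathfrak g$ be the set of series $\sum_{j\ge1}z^jF_j$ in which each $F_j$ is anti-Hermitian and $(j+1)$-local. Two Pauli strings that fail to commute share a qubit. So the commutator of a $(j+1)$-local matrix with a $(k+1)$-local matrix is $(j+k+1)$-local, and $\mathfrak g$ is a Lie algebra. By the formal Baker--Campbell--Hausdorff theorem, $\exp\mathfrak g$ is a group. Taking logarithms shows that
\begin{equation}\label{eq:lead}
I+z^jF+O(z^{j+1})\in\exp\mathfrak g\quad\Longrightarrow\quad F\text{ is anti-Hermitian and $(j+1)$-local.}
\end{equation}

A \emph{graded circuit} $V$ is a product of factors $\exp(iz^j\theta P)$, where $j\ge1$, $\theta$ is real, and $P$ has weight at most $j+1$. It belongs to $\exp\mathfrak g$. Its \emph{mass} $\mu_\rho(V)$ is the sum of $|\theta|\rho^j$ over its factors. Then $[V]_\rho\le e^{\mu_\rho(V)}$ and $\mu_{\rho/b}(V)\le\mu_\rho(V)/b$.

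For an interval $J$, let $U_J$ be the series generated by $zH(t)$ over $J$. As $H$ is piecewise constant, $U_J$ is a finite product of exponentials. It lies in $\exp\mathfrak g$ and satisfies $[U_J]_\rho\le e^{\rho|J|}$.

\paragraph{The induction.}
For $\ell=1,\dots,p$, put $\rho_\ell:=b^{p-\ell}$, and divide $[0,1/8]$ into $\rho_\ell$ equal intervals, said to have \emph{level} $\ell$. Such an interval has $\rho_\ell|J|=1/8$. Set
\[
\eta_\ell:=\tfrac1{32}\,3^{\ell-1}b^{-\ell(\ell-1)/2},\qquad\text{so that}\quad\eta_{\ell+1}=3b^{-\ell}\eta_\ell\le\eta_\ell/2.
\]
The claim is that each interval $J$ of level $\ell$ has a graded circuit $V_J$ with
\begin{equation}\label{eq:ind}
U_J-V_J=O(z^{\ell+1}),\qquad[U_J-V_J]_{\rho_\ell}\le\eta_\ell,\qquad\mu_{\rho_\ell}(V_J)\le\tfrac14-\eta_\ell.
\end{equation}

At level $1$, write $\int_JH=\sum_P\theta_PP$ and take $V_J:=\prod_P\exp(iz\theta_PP)$, in any order. Its mass is at most $1/8$. The series $U_J$ and $V_J$ agree through first order, so $[U_J-V_J]_{\rho_1}\le2(e^{1/8}-1-\frac18)\le\frac1{32}$.

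Now let $J$ have level $\ell+1$, with consecutive subintervals $J_1,\dots,J_b$ of level $\ell$. Put $\rho:=\rho_{\ell+1}=\rho_\ell/b$ and $V':=V_{J_b}\cdots V_{J_1}$, so that $\mu_\rho(V')\le\frac14-\eta_\ell$. At radius $\rho$, each $U_{J_c}$ and each $V_{J_c}$ has norm at most $e^{1/(4b)}$. By \eqref{eq:tele} and \eqref{eq:shrink}, $U_J-V'=O(z^{\ell+1})$ and
\[
[U_J-V']_\rho\le b\cdot e^{1/4}\,b^{-(\ell+1)}\eta_\ell=:\eta'\le\eta_\ell/4.
\]
Let $F$ be the coefficient of $z^{\ell+1}$ in $U_J-V'$. Then $U_JV'^{-1}=I+z^{\ell+1}F+O(z^{\ell+2})$. By \eqref{eq:lead}, $F=i\sum_P\theta_PP$ with real coefficients and weights at most $\ell+2$. Define
\[
W:=\prod_P\exp(iz^{\ell+1}\theta_PP),\qquad V_J:=WV'.
\]
This cancels the term of order $\ell+1$, which is the first part of \eqref{eq:ind}. Since $\mu_\rho(W)=\rho^{\ell+1}|F|_1\le\eta'$, the mass of $V_J$ is at most $\frac14-\eta_\ell+\eta'\le\frac14-\eta_{\ell+1}$. Finally,
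\[
[U_J-V_J]_\rho\le\eta'+(e^{\eta'}-1)e^{1/4-\eta_\ell}\le(1+e^{1/4})e^{1/4}\,b^{-\ell}\eta_\ell\le3b^{-\ell}\eta_\ell=\eta_{\ell+1}.
\]
This proves \eqref{eq:ind}.

\paragraph{Conclusion.}
Let $M$ be the circuit of the single interval of level $p$, evaluated at $z=1=\rho_p$. Then $|UM^\dagger-I|_1\le e^{1/4}\eta_p\le1/2$. The logarithm series gives a Hermitian $R$ with $UM^\dagger=e^{iR}$ and $|R|_1\le2e^{1/4}\eta_p\le3^pb^{-p(p-1)/2}$.

Each interval of level $\ell$ adds at most one rotation for each string of weight at most $\ell+1$. The total is at most
\[
\sum_{\ell=1}^pb^{p-\ell}\sum_{w\le\ell+1}\binom nw3^w\le b^{p+1}\sum_w\binom nw3^w\sum_{j\ge w}b^{-j}\le2b^{p+1}(1+3/b)^n\le2b^{p+1}e^{3n/b}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:gates}}

Choose a $2$-local $H$ generating $U$ with $\int|H|_1\le2T$, and replace it by its averages over a fine partition. This does not increase $\int|H|_1$. The averages converge to $H$ in $L^1$, so by Duhamel's formula the endpoint can be made to move by at most $\eps/2$. Reparametrize time and pad with zeros, so that $H$ is piecewise constant with $|H(t)|_1\le1$ on $L:=\lceil16T\rceil\le17T$ consecutive intervals of length $1/8$.

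Lemma~\ref{lem:ref} writes the evolution over the $j$th interval as $e^{iR_j}M_j$. The hypothesis on $b$ and $p$ gives $|R_j|_1\le\eps/\sqrt T$, and so $\beta\le17\eps\sqrt T$. Lemma~\ref{lem:maurey}, with accuracy $\eps/2$, replaces all the residuals by $O(nT)$ rotations. Altogether there are $O(Tb^{p+1}e^{3n/b}+nT)$ rotations. The second term is absorbed by the first, because $be^{3n/b}\ge3n$. Each rotation takes at most $4n$ gates, which proves the first bound.

For the second, take $b:=9n$, $x:=\sqrt{\ln(T/\eps^2)/\ln b}$, and $p:=\lceil x\rceil+2$. Then
\[
9^{-p}b^{p(p-1)}\ge b^{p(p-2)}\ge b^{x^2}=T/\eps^2,
\]
and $b^{p+1}\le b^{x+4}=b^4\exp\sqrt{\ln(9n)\ln(T/\eps^2)}$. \qed

\subsection{Proofs of the rotation bounds (Lemmas~\ref{lem:single} and~\ref{lem:batch})}

Both proofs start from the same identity. If $A$ and $B$ are anticommuting Pauli strings, then
\begin{equation}\label{eq:conj}
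e^{i\alpha A}Be^{-i\alpha A}=\cos(2\alpha)\,B+\sin(2\alpha)\,iAB.
\end{equation}
Each $Q\in\{X,Y,Z\}$ can be written as $Q=iQ'Q''$, where $Q'$ and $Q''$ are the other two Pauli matrices in a suitable order.

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Use induction on $w$. A string of weight at most two has cost at most $\min\{t,\pi\}$, which suffices and covers the case $w=1$. Otherwise, reorder the qubits so that $P=Q\otimes Q_2\otimes P'$ with $Q,Q_2\ne I$, and set
\[
A:=Q'\otimes Q_2\otimes I,\qquad B:=Q''\otimes I\otimes P'.
\]
Then $P=iAB$, the three strings anticommute in pairs, $A$ has weight two, and $B$ has weight at most $w$. Repeated use of \eqref{eq:conj} with $\alpha=\pi/4$ bounds the cost at any angle by $\pi+(w-1)\pi/2\le7^w$. This settles the case $t\ge1$.

For $t<1$, choose $\alpha\in[0,\pi/4]$ and $\phi\in(-\pi/2,\pi/2)$ with $\sin2\alpha=t^{1/w}$ and $\sin\phi\,\sin2\alpha=\sin\theta$. (The case $t=0$ is trivial.) Then $2\alpha\le2t^{1/w}$ and $|\phi|\le2t^{1-1/w}$. Put $\psi:=-\frac12\arctan(\tan\phi\,\cos2\alpha)$, so that $|\psi|\le|\phi|$. By \eqref{eq:conj},
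\[
e^{i\psi B}e^{i\alpha A}e^{i\phi B}e^{-i\alpha A}e^{i\psi B}=e^{2i\psi B}\big(\cos\phi\,I+i\sin\phi\cos2\alpha\,B\big)+i\sin\theta\,P.
\]
The choice of $\psi$ makes the first term on the right a positive multiple of $I$. By unitarity that multiple is $\cos\theta$, and so the product is $e^{i\theta P}$. By induction, its cost is at most $(2+3\cdot2\cdot7^{w-1})t^{1/w}\le7^wt^{1/w}$.
\end{proof}

The second proof uses the formulas of \citet{suzuki}. For each integer $\omega\ge2$, there are an integer $m$, a constant $c_\omega$, and reals $x_1,y_1,\dots,x_m,y_m\in[-1,1]$ such that Hermitian matrices $D_1,D_2$ of any dimension, with spectral norms at most $u\le1$, satisfy
\begin{equation}\label{eq:suzuki}
\Big\|\prod_{k=1}^me^{ix_kD_1}e^{iy_kD_2}-e^{i(D_1+D_2)}\Big\|_\sigma\le c_\omega u^\omega.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Take $\omega:=\lceil3/\gamma\rceil$, so that $m$ and $c_\omega$ depend only on $\gamma$. Define
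\[
s_j:=b^{-(p-j+1)}\quad(1\le j\le p),\qquad t_j:=\frac t{s_{j+1}\cdots s_p}\quad(0\le j\le p).
\]
Then $t_p=t$, and $t_j\le t_0=2^{-\gamma n}t/t_*\le b^{-p}$ by \eqref{eq:params} and \eqref{eq:range}.

A \emph{$j$-form} is a real linear combination of the products $Z_{a_1}\cdots Z_{a_j}$, where $a_r$ ranges over the $r$th group, with coefficients of absolute value at most $t_j$. A $0$-form is a scalar. Every form has spectral norm at most $u:=Kt_0\le1$.

We show by induction that, for each $j$-form $f$ and each $Q\in\{X,Y,Z\}$ acting on the pivot, $e^{ifQ}$ is within $\delta_j$ of a unitary of cost at most $\kappa_j$, where
\begin{equation}\label{eq:rec}
\kappa_0=t_0,\quad\delta_0=0,\qquad\kappa_j=2mb(\kappa_{j-1}+s_j),\quad\delta_j=b(2m\delta_{j-1}+c_\omega u^\omega).
\end{equation}
The case $j=0$ is a one-qubit rotation. For $j\ge1$, write $f=s_j\sum_aZ_ag_a$, where $a$ ranges over the $j$th group and each $g_a$ is a $(j-1)$-form. The summands commute, so $e^{ifQ}$ is the product of the $b$ matrices $\exp(is_jZ_ag_aQ)$.

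Fix $a$. Choose $\alpha\in(0,\pi/4]$ with $\sin2\alpha=s_j$, so that $\alpha\le s_j$. Put $W:=e^{i\alpha Z_aQ'}$, which has cost at most $s_j$ and commutes with $g_a$. Set
\[
D_1:=W\,g_aQ''\,W^\dagger,\qquad D_2:=-\cos(2\alpha)\,g_aQ''.
\]
By \eqref{eq:conj}, $D_1+D_2=s_jZ_ag_aQ$. Apply \eqref{eq:suzuki}. Each of its $2m$ factors is $e^{igQ''}$ for a $(j-1)$-form $g$, conjugated by $W$ in $m$ of the cases. Substituting the inductive approximations gives \eqref{eq:rec}.

Since $\kappa_0\le b^{-p}$, the recursion yields $\kappa_j\le(4m)^jb^{-(p-j)}$, and hence $\kappa_p\le(4m)^p$. For the error, use $(2mb)^p=2^{o(n)}$, $K^\omega=2^{o(n)}$, and $t\le t_*$:
\[
\delta_p\le p(2mb)^pc_\omega u^\omega\le2^{-\gamma\omega n+o(n)}(t/t_*)^\omega\le2^{-3n+o(n)}(t/t_*)^2.
\]
The $o(n)$ term does not depend on $t$, and $t_*\ge2^{-n}$, so $\delta_p\le t^2$ for large $n$. The lemma is the case $j=p$, $Q=Z$.
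\end{proof}

\subsection{Proof of the sweep bound (Lemma~\ref{lem:sweep})}

For a finite family of matrices $(A_y)$, define its \emph{row norm} as $\|\sum_yA_yA_y^\dagger\|_\sigma^{1/2}$ and its \emph{column norm} as $\|\sum_yA_y^\dagger A_y\|_\sigma^{1/2}$. These are the spectral norms of the corresponding block row and block column. They therefore obey the triangle inequality, and
\begin{equation}\label{eq:cs}
\Big\|\sum_yA_yC_yB_y\Big\|_\sigma\le\mathrm{row}(A)\cdot\max_y\|C_y\|_\sigma\cdot\mathrm{col}(B).
\end{equation}

The first step is to show that, for each $0\le\ell\le n+1$,
\begin{equation}\label{eq:square}
\Big\|\sum_{y\in\{0,1\}^\ell}H_y^2\Big\|_\sigma\le h^2.
\end{equation}
For $\ell\le n$ and $v$ supported on the first $\ell$ coordinates, $Z^vHZ^v=\sum_y(-1)^{v\cdot y}H_y$. Squaring and averaging over $v$ gives $\sum_yH_y^2=\E_vZ^vH^2Z^v$, which proves \eqref{eq:square}. For $\ell=n+1$, note that transposition negates exactly the strings with an odd number of $Y$'s. So for $x\in\{0,1\}^n$, the matrices $H_{x0}$ and $H_{x1}$ are $(H_x\pm H_x^\top)/2$, and
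\[
H_{x0}^2+H_{x1}^2=\tfrac12\big(H_x^2+(H_x^2)^\top\big).
\]
Summing over $x$ reduces this case to $\ell=n$.

Next, define $W_y:=e^{iH_y}$ for words of length $n+1$, and $W_y:=W_{y0}W_{y1}$ for shorter words. The empty word gives $\Pi(H)$. Let
\[
E_y:=W_y-I-iH_y,\qquad\nu_\ell:=\max_{c_y\in\{\pm1\}}\Big\|\sum_{y\in\{0,1\}^\ell}c_yE_y\Big\|_\sigma.
\]
Averaging over random signs shows that the row and column norms of $(E_y)_{y\in\{0,1\}^\ell}$ are at most $\nu_\ell$. With \eqref{eq:square}, those of $(W_y-I)_{y\in\{0,1\}^\ell}$, and of its subfamilies, are at most $h+\nu_\ell$.

For words of length $n+1$, we have $E_y=H_y\,g(H_y)\,H_y$, where $g(x)=(e^{ix}-1-ix)/x^2$ is bounded by $1/2$ on the real line. So \eqref{eq:cs} gives $\nu_{n+1}\le h^2/2$. For shorter words,
\[
E_y=E_{y0}+E_{y1}+(W_{y0}-I)(W_{y1}-I),
\]
and \eqref{eq:cs} gives $\nu_\ell\le\nu_{\ell+1}+(h+\nu_{\ell+1})^2$. Since $(4n+5)h\le1$, downward induction yields
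\[
\nu_\ell\le\big(\tfrac12+4(n+1-\ell)\big)h^2\le h.
\]
Finally, $\|\Pi(H)-e^{iH}\|_\sigma\le\nu_0+h^2/2\le(4n+5)h^2$. \qed

\subsection{Proof of Theorem~\ref{thm:diam}}

\paragraph{The cost of one sweep.}
Fix $\gamma$, take the parameters \eqref{eq:params}, and let $n$ be large. Suppose $H$ is Hermitian with $\|H\|_\sigma\le h\le1/(32n)$. We claim that there is a unitary $V$ with
\begin{equation}\label{eq:pass}
\cC(V)\le\Gamma:=\Delta_n^{o(1)}\,4^n/K\qquad\text{and}\qquad\|V-e^{iH}\|_\sigma\le(4n+6)h^2,
\end{equation}
where $\Gamma$ depends only on $n$ and $\gamma$.

Three standard facts about Clifford unitaries are needed \citep[see][]{ag}. Any commuting set of Pauli strings is conjugated by some Clifford unitary to strings $\pm Z^v$. Each $g\in\mathrm{GL}_n(\mathbb F_2)$ is realized by a Clifford conjugation $Z^v\mapsto Z^{gv}$. Every Clifford unitary is a product of $O(n^2)$ gates.

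For a uniformly random $g$, a given nonzero vector lies in $g\cS$ with probability at least $K/2^n$. As $2^ne^{-n}<1$, some $\lceil n2^n/K\rceil$ sets of the form $g\cS$ cover all the nonzero vectors. Hence the non-identity strings of each label can be partitioned into that many \emph{batches}, each conjugated by one Clifford unitary to distinct strings $\pm Z^v$ with $v\in\cS$. Over all labels there are at most $4n4^n/K$ batches. Strings with the same label commute, so $\Pi(H)$ is exactly a product of one exponential per batch, times a phase of cost at most $h$.

Consider a batch whose largest coefficient has absolute value $t>0$, and put $r:=\lceil t/t_*\rceil$. Divide its coefficients by $r$, apply Lemma~\ref{lem:batch}, repeat the result $r$ times, and conjugate by the Clifford unitary. The cost is $O(n^2)+r\Delta_n^{o(1)}$, and the error is at most $r(t/r)^2\le t^2$.

Summed over the batches, the errors total at most $\|H\|_2^2\le h^2$. Since $|H|_1\le2^n$ and $t_*\ge K2^{-n}$, the repetitions total at most
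\[
4n4^n/K+|H|_1/t_*\le(4n+1)4^n/K.
\]
Together with Lemma~\ref{lem:sweep}, this proves \eqref{eq:pass}.

\paragraph{Reaching the target exactly.}
Any unitary is $(e^{iH^{(0)}})^{\lceil32\pi n\rceil}$ for some Hermitian $H^{(0)}$ with $\|H^{(0)}\|_\sigma\le1/(32n)$. Set $h_k:=2^{-2^k}/(16n)$. Given $H^{(k)}$ with spectral norm at most $h_k$, take $V_k$ from \eqref{eq:pass} if $k<n$, and take $V_k:=\Pi(H^{(k)})$ otherwise. In both cases, the principal logarithm gives
\[
e^{iH^{(k)}}=e^{iH^{(k+1)}}V_k,\qquad\|H^{(k+1)}\|_\sigma\le\tfrac\pi2(4n+6)h_k^2\le16nh_k^2=h_{k+1}.
\]
For $k\ge n$, the matrix $V_k$ is a product of $4^n$ rotations with angles at most $h_k$. By Lemma~\ref{lem:single} with $w=n$, for large $n$,
\[
\sum_{k\ge n}\cC(V_k)\le28^n\sum_{k\ge n}2^{-2^k/n}\le1.
\]
Concatenating nearly optimal paths for $V_0,V_1,\dots$ gives an integrable $2$-local Hamiltonian that generates $\lim_kV_k\cdots V_0=e^{iH^{(0)}}$. So $\cC(e^{iH^{(0)}})\le n\Gamma+1$, and
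\[
\sup_U\cC(U)=O(n^2\Gamma)=4^n/\Delta_n^{\sqrt{1-2\gamma}+o(1)}.
\]
Since $\gamma$ can be arbitrarily small, $\sup_U\cC(U)\le4^n/\Delta_n^{1-o(1)}$.

\paragraph{The lower bound.}
Let $G\ge1$ and $\delta\le1/2$. A circuit with $G$ gates has at most $n^{2G}$ layouts, and each gate can be rounded to a $(\delta/G)$-net of the $16$-dimensional group $\mathrm U(4)$. By \eqref{eq:tele}, the circuits with at most $G$ gates have a unitary $\delta$-net in spectral norm, whose cardinality $\mathcal N(G,\delta)$ satisfies
\begin{equation}\label{eq:net}
\ln\mathcal N(G,\delta)=O\big(G\ln(nG/\delta)\big).
\end{equation}
A function on $\mathrm U(N)$ that is $\lambda$-Lipschitz in the unnormalized Frobenius norm exceeds its Haar mean by $s$ with probability at most $\exp(-cNs^2/\lambda^2)$, for an absolute constant $c>0$ \citep{meckes}. For a fixed unitary $V$ and $N=2^n$, the function $\operatorname{Re}\tr V^\dagger U$ has mean zero and $\lambda=\sqrt N$. Therefore
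\[
\Pr\big[\|U-V\|_2\le1\big]=\Pr\big[\operatorname{Re}\tr V^\dagger U\ge N/2\big]\le\exp(-c4^n/4).
\]
Take $G:=\lceil4^n/n^2\rceil$ and $\delta:=1/4$, so that \eqref{eq:net} is $O(4^n/n)$. By a union bound, with probability $1-\exp(-\Omega(4^n))$, every circuit $V$ with at most $G$ gates has $\|U-V\|_2>3/4$.

On this event, every unitary $U'$ with $\|U-U'\|_2\le1/4$ has $G_{1/4}(U')>G$. The upper bound already proved gives $\cC(U')\le4^n$ for large $n$. So \eqref{eq:special} applies with $T=\max\{1,\cC(U')\}$ and $\eps=1/4$, and it gives $\cC(U')\ge4^n/\Delta_n^{1+o(1)}$. \qed

\subsection{Proof of the precision bound (Theorem~\ref{thm:prec})}

Let $G^*$ denote the maximum in the statement. Taking $T=1$ and $\eps=2^{-n}$ in \eqref{eq:special} gives $G^*\le\Delta_n^{1+o(1)}$.

For the lower bound, fix $\gamma$ and take the parameters \eqref{eq:params}. Consider the $2^K$ unitaries
\[
D_\theta:=\exp\Big(i\sum_{v\in\cS}\theta_vZ^v\Big),\qquad\theta\in\{0,t_*\}^{\cS}.
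\]
If $\theta\ne\theta'$, then $F:=\sum_v(\theta_v-\theta'_v)Z^v$ satisfies $t_*\le\|F\|_2\le\|F\|_\sigma\le Kt_*\le1$. Hence $\|D_\theta-D_{\theta'}\|_\sigma=\|e^{iF}-I\|_\sigma\ge t_*/2$.

Apply Lemma~\ref{lem:batch} and cut the resulting path into pieces. Each $D_\theta$ is then within $t_*^2$ of a product of $r=\Delta_n^{o(1)}$ unitaries of cost at most one. It is therefore within $t_*^2+r2^{-n}$ of a circuit with at most $rG^*$ gates. This distance is at most $t_*/10$ for large $n$, because $t_*\ge K2^{-n}$ and $r=o(K)$.

Each $D_\theta$ thus lies within $t_*/5$ of a point in a $(t_*/10)$-net of these circuits, and distinct $\theta$ give distinct points. By \eqref{eq:net} and the upper bound on $G^*$,
\[
K\ln2\le\ln\mathcal N(rG^*,t_*/10)=O(n\,r\,G^*).
\]
So $G^*\ge\Delta_n^{\sqrt{1-2\gamma}-o(1)}$ for every $\gamma\in(0,1/4)$, which completes the proof. \qed

\end{document}
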